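\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\title{Personalization via Convex Clustering at the\\ Communication Cost of a Global Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the communication needed for personalized federated learning via convex clustering, in which $N$ users with convex costs are coupled by a sum-of-norms penalty of weight $\lambda$. Let $\Lambda=\lambda N$, and let $B$ bound the root mean square distance of the initial models from a solution. Standard methods reach accuracy $\eps$ with $O(N\Lambda B/\eps)$ server-user exchanges. We show that $\tO(N+\sqrt N\Lambda B/\eps)$ exchanges suffice for arbitrary convex costs. This is the optimal rate for training a single global model with $\Lambda$-Lipschitz costs. If the solution has $K$ balanced and separated clusters, the second term drops to $\sqrt{N/K}\,\Lambda B/\eps$, although the algorithm knows neither the clusters nor $K$. We prove a matching lower bound for randomized algorithms with proximal access to the costs, even when they are given the clusters. We also show that $O(\Lambda^2B^2/\eps^2)$ randomly chosen users suffice to train models for a federation of any size. As a byproduct, we obtain a bound for the network lasso on any weighted graph, with a gain governed by the least eigenvalue of the weight matrix.
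\end{abstract}

\section{Introduction}

In federated learning (FL), a server coordinates the training of models on data that remain with the users \cite{mcmahan}. The users are numerous and costly to reach, so the number of messages exchanged with them is a basic measure of efficiency. With $f_i$ denoting the cost of user $i$, standard FL looks for one model,
\begin{equation}\label{eq:global}
\min_{y\in\R^d}\ \frac1N\sum_{i=1}^N f_i(y).
\end{equation}
The complexity of \eqref{eq:global} is well understood. For $G$-Lipschitz convex costs on a ball of radius $B$, and $\eps<GB/(10\sqrt N)$, deterministic algorithms need of the order of $NGB/\eps$ proximal queries to the users. With randomization, $\sqrt NGB/\eps$ queries are necessary and, up to a logarithm, sufficient \cite{woodworth}. Sampling the users thus saves a factor of $\sqrt N$.

A single model may serve heterogeneous users poorly. Armacki, Bajovic, Jakovetic and Kar \cite{armacki} proposed to replace \eqref{eq:global} by
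\begin{equation}\label{eq:son}
\min_{x_1,\ldots,x_N\in\R^d}\ F(x)=\frac1N\Big(\sum_{i=1}^N f_i(x_i)+\lambda\sum_{i<j}\|x_i-x_j\|\Big),
\end{equation}
which extends convex clustering \cite{hocking} to general costs.\footnote{We scale $\lambda$ as in the optimality conditions of \cite{armacki}. The objective displayed there differs from \eqref{eq:son} by a rescaling of $\lambda$.} Solutions of \eqref{eq:son} group the users without being given the number of groups. In particular, if the users are partitioned so that, within every group of size $n$, their gradients differ by at most $\lambda n$, then some solution is constant on each group \cite[Theorem 1]{armacki}. The same paper gives an algorithm with rate $O(1/t)$, leaving the dependence on $N$ unspecified. It closes by suggesting that communication could be reduced by exploiting the clusters as they emerge.

This raises the question of how much communication \eqref{eq:son} requires. Put $\Lambda=\lambda N$. Smoothing the penalty \cite{nesterov} and running an accelerated proximal gradient method takes $O(\Lambda B/\eps)$ iterations, each involving all $N$ users. It is not clear that sampling can help. In \eqref{eq:global}, a message from any user improves the model of every user. In \eqref{eq:son} there are $N$ models, and it is not known which of them should move together. Moreover, the curvature bound of the smoothed penalty in a single block $x_i$ is of the same order as in all blocks jointly, so the usual bounds for coordinate descent give no saving.

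In this paper, we show that the whole factor $\sqrt N$ can nevertheless be saved. Our contributions are as follows.

First, we give an algorithm that solves \eqref{eq:son} with $\tO(N+\sqrt N\Lambda B/\eps)$ queries. The costs need only be closed and convex, and no cluster structure is assumed. The result extends to weighted penalties (Theorem~\ref{thm:graph}).

Second, we show that the algorithm benefits from the clusters without identifying them. For solutions with $K$ balanced and separated clusters, it needs $\tO(N+\sqrt{N/K}\,\Lambda B/\eps)$ queries (Theorem~\ref{thm:clusters}). This is the cost of solving $K$ separate instances of \eqref{eq:global}, each with $n=N/K$ users and $G=\lambda n$.

Third, we prove that the term $\sqrt{N/K}\,\Lambda B/\eps$ is unavoidable whenever it dominates, even for algorithms that are given the clusters (Theorem~\ref{thm:lower}).

Finally, we show that \eqref{eq:son} generalizes to users who take no part in training. After training on $m$ sampled users, every user can compute a model locally, and these models solve \eqref{eq:son} to accuracy $7\Lambda B/\sqrt m$ for every $N$ and $d$ (Theorem~\ref{thm:sample}).

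The closest earlier complexity results concern \emph{squared} penalties. Lower bounds and optimal algorithms, measured in synchronous rounds, are given in \cite{hanzely} for the server-users setting and in \cite{sadiev} for networks. Those penalties are smooth and in general do not produce clusters. Sum-of-norms penalties have been treated by ADMM \cite{hallac}, by primal-dual splitting \cite{gtv}, and by dual methods whose linear rates involve error-bound constants \cite{ho}. To our knowledge, none of these analyses yields the $\sqrt N$ dependence. The one-shot methods of \cite{oneshot} cluster locally trained models. They address a statistical problem under a sample size condition, and do not minimize \eqref{eq:son}.

Our algorithm follows a known outline: smoothing \cite{nesterov}, an accelerated proximal point loop \cite{guler,catalyst}, and randomized dual ascent \cite{sdca}. Two further steps make this outline work for \eqref{eq:son}. We use the negative type of Euclidean distance \cite{schoenberg} to bound the duality gap by a sum of $N$ single-user gaps. We then estimate each single-user gap with $O(\log^2N)$ queries. The latter step builds on the fact that a sum of distances has at most one direction of low curvature, which was used for the geometric median in \cite{cohen}. Our lower bound adapts the construction of \cite{woodworth}.

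\textbf{Paper organization}. Section~\ref{sec:problem} sets up the problem and the communication model. Section~\ref{sec:guarantees} gives the upper and lower bounds. Section~\ref{sec:algorithm} develops and analyzes the algorithm. Section~\ref{sec:sample} treats non-participating users, and Section~\ref{sec:conclusion} concludes. The Appendix comments on implementation.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm on both $\R^d$ and $\R^{Nd}$, and $[N]=\{1,\ldots,N\}$, where $N\ge2$. Constants in $O(\cdot)$ are absolute, and $\tO(\cdot)$ also hides logarithmic factors. The \emph{tangent} of a differentiable convex function at a point is its first-order Taylor polynomial there.

\section{Problem formulation}\label{sec:problem}

We consider the weighted version of \eqref{eq:son}, known as the network lasso \cite{hallac}:
\begin{equation}\label{eq:weighted}
F(x)=\frac1N\Big(\sum_{i=1}^N f_i(x_i)+\sum_{i<j}w_{ij}\|x_i-x_j\|\Big).
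\end{equation}
Two assumptions are in force in all that follows.

\begin{assumption}\label{as:costs}
Each $f_i:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, and $F$ attains its minimum $F^\star$.
\end{assumption}

\begin{assumption}\label{as:weights}
The matrix $W=(w_{ij})$ is symmetric and entrywise nonnegative, with zero diagonal. The number $\nu>0$ is such that $W+\nu I$ is positive semidefinite.
\end{assumption}

For every nonzero $W$ one may take $\nu=-\lambda_{\min}(W)$. The $2\times2$ principal minors give $w_{ij}\le\nu$. For \eqref{eq:son} we take $\nu=\lambda$.

The server knows $W$ and an initial point $x^0\in\R^{Nd}$, and learns about the costs only through \emph{queries}. In a query, it sends $q\in\R^d$ and $\beta>0$ to one user $i$, who returns
\[
z=\argmin_{y\in\R^d}\ f_i(y)+\frac\beta2\|y-q\|^2\qquad\text{and}\qquad f_i(z).
\]
A query thus carries $d+1$ numbers each way. It also reveals the subgradient $\beta(q-z)\in\partial f_i(z)$. As in \cite{woodworth}, we count queries and do not charge for computation.

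We call $x\in\R^{Nd}$ \emph{$K$-separated at accuracy $\eps$}, where $1\le K\le N$, if the users can be partitioned into groups of size at most $N/K$ so that
\[
\|x_i-x_j\|\ge\frac{K\eps}{\Lambda}\sqrt{\log K}\qquad\text{whenever $i$ and $j$ are in different groups.}
\]
Every point is $1$-separated. A point with $K$ distinct clusters of equal size is $K$-separated for all small $\eps$. Models within a group are not required to coincide.

\section{Theoretical guarantees for optimal communication}\label{sec:guarantees}

We begin with the bound for general weights, which is proved in Section~\ref{sec:algorithm}.

\begin{theorem}\label{thm:graph}
Consider \eqref{eq:weighted}. For any $a,\eps>0$ and any integer $T\ge1$, Algorithm~\ref{alg:main} makes
$O\big(NT\log^2N\,\log(N+\nu aT/\eps)\big)$
queries and returns $\widehat x$ such that, for every $u\in\R^{Nd}$,
\begin{equation}\label{eq:main}
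\E F(\widehat x)\le F(u)+\frac aN\sum_{i<j}w_{ij}\,e^{-\|u_i-u_j\|^2/(2a^2)}+\frac{2\nu\|u-x^0\|^2}{aNT^2}+\eps .
\end{equation}
The value $F(\widehat x)$ is known to the server.
\end{theorem}

\begin{remark}
Let $\Lambda_W=\frac1N\sum_{i,j}w_{ij}$ be the average weighted degree, and suppose a solution satisfies $\|x^\star-x^0\|^2\le NB^2$. The choice $a=\eps/\Lambda_W$ gives accuracy $O(\eps)$ with
\[
\tO\Big(N+\sqrt{\frac{\nu}{\Lambda_W}}\cdot\frac{N\Lambda_WB}{\eps}\Big)
\]
queries. If the weights are $\lambda$ times a Gaussian kernel, then $\nu=\lambda$ is admissible, and the saving over $N\Lambda_WB/\eps$ is the square root of the effective degree $\Lambda_W/\lambda$. For bipartite graphs this bound gives no saving.
\end{remark}

The second term in \eqref{eq:main} is essentially a count of the pairs of users whose models are within distance $a$. When there are many clusters, such pairs are rare. This leads to our main result.

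\begin{theorem}\label{thm:clusters}
Consider \eqref{eq:son}. There is an algorithm with parameters $\eps$ and $T$ that makes $O(NT\log^3N\,\log(NT))$ queries and has the following property, simultaneously for all $K$ and $B$. If some solution $x^\star$ is $K$-separated at accuracy $\eps$, $\|x^\star-x^0\|^2\le NB^2$, and $T\ge 6\Lambda B/(\eps\sqrt{NK})$, then $\E F(\widehat x)-F^\star\le\eps$. In particular, accuracy $\eps$ is attained with
\begin{equation}\label{eq:rate}
\tO\Big(N+\sqrt{\frac NK}\,\frac{\Lambda B}{\eps}\Big)\quad\text{queries.}
\end{equation}
\end{theorem}

\begin{remark}
Running the algorithm with $T=1,2,4,\ldots$ and keeping the best output reaches accuracy $\eps$ within \eqref{eq:rate} queries, without knowledge of $K$ or $B$. With $n=N/K$, the bound \eqref{eq:rate} equals $\tO\big(K(n+\sqrt n\,\lambda nB/\eps)\big)$. This is $K$ times the cost of \eqref{eq:global} for $n$ users, with the role of $G$ played by the gradient diversity $\lambda n$ that the recovery condition of \cite{armacki} allows within a cluster.
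\end{remark}

Theorem~\ref{thm:clusters} follows quickly from Theorem~\ref{thm:graph}.

\begin{proof}
Run Algorithm~\ref{alg:main} with tolerance $\eps/3$ for each $a=2^k\eps/(3\Lambda)$, $0\le k\le\log_2N$, and return the output with the least value of $F$. Since $\lambda a\le\eps$ in every run, the number of queries is as stated.

One run has $K\eps/(6\Lambda)<a\le K\eps/(3\Lambda)$. Apply \eqref{eq:main} to it with $u=x^\star$. At most $N^2/(2K)$ pairs lie within a group, and for every other pair the exponential is at most $1/K$. Hence the second term of \eqref{eq:main} is at most $a\Lambda/K\le\eps/3$. The third is at most $12\Lambda^2B^2/(NK\eps T^2)\le\eps/3$.
\end{proof}

The next theorem shows that knowledge of the clusters would not improve the worst-case rate \eqref{eq:rate}.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:son}. Let $K$ be an integer, let $n=N/K$ be an even integer, and let $0<\eps\le\Lambda B/(100\sqrt{NK})$. Fix a partition $C_1,\ldots,C_K$ into groups of size $n$. For all large $d$ there is an initial point $x^0$ with the following property. For every randomized algorithm that makes at most
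\[
\frac1{800}\sqrt{\frac NK}\,\frac{\Lambda B}{\eps}
\]
queries, there are convex coercive costs with $(2\Lambda^2/\eps)$-Lipschitz gradients such that $\E F(\widehat x)-F^\star>\eps$, while every solution is $K$-separated at accuracy $\eps$ by this partition and satisfies $\|x^\star-x^0\|^2\le NB^2$.
\end{theorem}

\begin{remark}
The partition is fixed before the algorithm, which may therefore depend on it. For larger $\eps$, the bound \eqref{eq:rate} is $\tO(N)$, a polylogarithmic number of queries per user. The hard costs satisfy Assumptions 1 and 2 of \cite{armacki}. Their smoothness constant grows as $\eps$ decreases, so the theorem does not exclude faster rates for a fixed smoothness constant.
\end{remark}

The proof places the paired chains of \cite{woodworth} inside distant clusters.

\begin{proof}
\emph{Construction.} Set
\[
J=\Big\lfloor\frac{\Lambda B}{100\eps\sqrt{NK}}\Big\rfloor\ge1,\quad \kappa=\frac{B}{\sqrt{2Jn}},\quad s=\frac{\kappa}{4J},\quad G=\frac{\lambda n}2,\quad L=\frac{2\Lambda^2}{\eps},\quad R=\frac{\Lambda B^2}{\eps}.
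\]
The algorithm makes at most $NJ/4$ queries. Fix a unit vector $v_0$. For $i\in C_k$, let $x_i^0=kRv_0$ and
\[
S_i=\{kRv_0+y:\ y\perp v_0,\ \|y\|\le B/2\}.
\]
Split each group into pairs. Draw a uniformly random orthonormal family $v_{p,r}\perp v_0$, indexed by the $N/2$ pairs $p$ and by $r\in[J]$. For $y\in\R^d$, write $y_{p,r}=\langle y,v_{p,r}\rangle$ and $y_{p,0}=\kappa$. Pair $p$ has the constraints
\begin{equation}\label{eq:chain}
y_{p,r}\ge y_{p,r-1}-s,\qquad r\in[J].
\end{equation}
One user of the pair owns the constraints with odd $r$, and the other owns those with even $r$. Let $A_i$ be the set cut out by the constraints of user $i$. These constraints have mutually orthogonal normals of length at most $\sqrt2$. Define $\psi_i=G\dist(\cdot,A_i)$ on $S_i$ and $\psi_i=+\infty$ elsewhere, and let
\[
f_i(x)=\min_y\ \psi_i(y)+\frac L2\|x-y\|^2 .
\]

Each $f_i$ is convex and coercive, with $L$-Lipschitz gradient. At any solution, $\|\nabla f_i(x_i^\star)\|\le\Lambda$, so $\dist(x_i^\star,S_i)\le\Lambda/L\le B/2$. Hence $\|x_i^\star-x_i^0\|\le B$. Models in different groups are at least $R-2B$ apart. Since $R\ge100B\sqrt{NK}$ and $K\eps/\Lambda\le B$, the solution is $K$-separated.

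\emph{Information.} The answer to a query $(q,\beta)$ to $f_i$ can be computed from the answer to the query $(q,\beta L/(\beta+L))$ to $\psi_i$. We may therefore assume that the $\psi_i$ are queried.

Consider the following modified oracle. Suppose user $i$ of pair $p$ is queried, and $v_{p,1},\ldots,v_{p,t}$ are the vectors of that pair revealed so far. If $t=J$, answer truthfully. Otherwise, let $t'\in\{t,t+1\}$ have the parity of the constraints of user $i$. Reveal $v_{p,t+1}$ if $t'=t+1$, and answer as if the constraints with $r>t'$ were absent.

Each answer is a function of the algorithm's random bits and the vectors revealed up to that time. So is the projection $\bar x_i$ of the final output $\widehat x_i$ onto $S_i$. Conditionally on this information, each unrevealed vector is uniform on the unit sphere of a subspace of $v_0^\perp$ of dimension at least $d-1-NJ$. The points in question have components of norm at most $B/2$ in $v_0^\perp$. By Chebyshev's inequality and a union bound, the following event has probability at least $1/2$ once $d$ is large in terms of $N$ and $J$: every answer, and every $\bar x_i$, has inner product at most $s/2$ in absolute value with every vector unrevealed at that time.

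On this event, each answer satisfies the constraints that were omitted, because they involve only unrevealed vectors. As the normals are orthogonal, restoring these constraints leaves the cost unchanged at the answer and does not decrease it elsewhere. The modified answers are then the true ones, and the two executions coincide.

\emph{Error.} Work on the event above. Revealing $v_{p,J}$ takes at least $J$ queries to pair $p$, so $v_{p,J}$ remains unrevealed for at least $N/4$ pairs. For such a pair $\{i,i'\}$ and any $j$, the violations of \eqref{eq:chain} at $\bar x_j$ sum to at least $\kappa-Js-s/2\ge\kappa/2$. By orthogonality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:violation}
\dist(\bar x_j,A_i)+\dist(\bar x_j,A_{i'})\ge\frac{\kappa}{2\sqrt{2J}}=\frac{B}{4J\sqrt n}.
\end{equation}
Since $G=\lambda n/2$, the triangle inequality gives, for each group,
\begin{equation}\label{eq:copy}
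\sum_{i\in C_k}\psi_i(\bar x_i)+\lambda\sum_{i<j\text{ in }C_k}\|\bar x_i-\bar x_j\|\ge\frac Gn\sum_{i,j\in C_k}\dist(\bar x_j,A_i).
\end{equation}
Let $F_\psi$ be the objective \eqref{eq:son} with costs $\psi_i$. The pairs of users in different groups contribute at least $X=\frac\lambda N\sum_{k<l}n^2(l-k)R$ to $F_\psi(\bar x)$. By \eqref{eq:violation} and \eqref{eq:copy},
\[
F_\psi(\bar x)\ge X+\frac{\lambda\sqrt nB}{32J}\ge X+3\eps .
\]
For $y\in S_i$ we have $\|\widehat x_i-y\|^2\ge\|\widehat x_i-\bar x_i\|^2+\|\bar x_i-y\|^2$. Consequently,
\[
f_i(\widehat x_i)\ge\psi_i(\bar x_i)-\frac{G^2}{2L}+\frac L2\|\widehat x_i-\bar x_i\|^2 .
\]
The penalty $\lambda\sum_{i<j}\|x_i-x_j\|$ is $\Lambda$-Lipschitz in each block. It follows that $F(\widehat x)\ge F_\psi(\bar x)-(G^2+\Lambda^2)/(2L)\ge X+5\eps/2$.

On the other hand, for $i\in C_k$ let $u_i=kRv_0+\kappa\sum_{p\subset C_k}\sum_rv_{p,r}$. This point lies in $S_i\cap A_i$, so
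\[
F^\star\le F_\psi(u)\le X+\frac{\Lambda B^2}{4R}=X+\frac\eps4 .
\]
The error thus exceeds $2\eps$ with probability at least $1/2$, and it is always nonnegative. Some realization of the $v_{p,r}$ therefore gives expected error greater than $\eps$.
\end{proof}

\section{Algorithm for personalized federated learning}\label{sec:algorithm}

This section constructs the algorithm and proves Theorem~\ref{thm:graph}. Fix $a>0$ and set $\mu=\nu/a$, so that $w_{ij}\le a\mu$.

\subsection{Smoothing the penalty}

For a standard normal scalar $Z$, define
\[
\varphi(r)=\E|r+aZ|,\qquad\Phi(v)=\varphi(\|v\|),\qquad\rho(r)=\frac{\varphi'(r)}{r}=\frac1a\sqrt{\frac2\pi}\int_0^1e^{-t^2r^2/(2a^2)}\,dt .
\]
On $[0,\infty)$, the function $\rho$ is decreasing and at most $1/a$, while $r\rho(r)=\varphi'(r)$ is increasing and at most $1$. In particular, $\rho(2r)\ge\rho(r)/2$. The Hessian of $\Phi$ at $v$ has eigenvalue $\rho(\|v\|)$ on $v^\perp$ and eigenvalue $\varphi''(\|v\|)\in[0,\rho(\|v\|)]$ along $v$. Thus $\Phi$ is convex and $1$-Lipschitz, with $(1/a)$-Lipschitz gradient.

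\begin{lemma}\label{lem:kernel}
For all $v,k\in\R^d$,
\begin{gather}
\|v\|\le\Phi(v)\le\|v\|+ae^{-\|v\|^2/(2a^2)},\label{eq:bias}\\
\Phi(v+k)+\Phi(v-k)-2\Phi(v)\le2\rho(\|v\|+\|k\|)\,\|k\|^2.\label{eq:second}
\end{gather}
For every positive semidefinite matrix $A$ and all points $x_i,z_i\in\R^d$,
\begin{equation}\label{eq:negtype}
\sum_{i,j}A_{ij}\big[\Phi(z_i-z_j)+\Phi(x_i-x_j)-2\Phi(z_i-x_j)\big]\le0 .
\end{equation}
\end{lemma}

\begin{proof}
For $r\ge0$ we have $\varphi(r)-r=2\E(aZ-r)_+\le a\sqrt{2/\pi}\,e^{-r^2/(2a^2)}$, which gives \eqref{eq:bias}.

For \eqref{eq:second}, let $k\ne0$ and $r=(\|v\|^2+\|k\|^2)^{1/2}$. The map $t\mapsto\varphi(\sqrt t)$ is concave, because $\rho$ decreases. So the left side is at most
\[
2\big(\varphi(r)-\varphi(\|v\|)\big)\le\frac{2\varphi'(r)\|k\|^2}{r+\|v\|}.
\]
It remains to use $\|k\|\le r\le\|v\|+\|k\|$.

Finally, integrating $\varphi'$ gives
\[
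\Phi(v)=\Phi(0)+a\sqrt{\frac2\pi}\int_0^1\big(1-e^{-t^2\|v\|^2/(2a^2)}\big)\frac{dt}{t^2}.
\]
The Gaussian kernel is positive definite, so $e^{-t^2\|x-y\|^2/(2a^2)}=\langle\chi_t(x),\chi_t(y)\rangle$ for a map $\chi_t$ into a Hilbert space. The left side of \eqref{eq:negtype} is then a positive mixture of the quantities
$-\sum_{i,j}A_{ij}\langle\chi_t(z_i)-\chi_t(x_i),\chi_t(z_j)-\chi_t(x_j)\rangle$,
each of which is nonpositive.
\end{proof}

\subsection{The exchange with one user}

The basic task of the server will be to estimate $\min(e+b)$, where $e$ is held by a user and $b$ describes the pull of the other users. The condition number of $b$ can be of order $N$, so a generic accelerated method would spend about $\sqrt N$ queries, and the saving would be lost. The following lemma avoids this.

\begin{lemma}\label{lem:local}
Let $e\ge0$ be a proper closed convex function accessed by queries. Let $b\ge0$ be a known function of the form
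\[
b(z)=\mu\|z\|^2+\sum_jw_j\Phi(z-x_j)+(\text{an affine function of }z),
\]
where the sum has at most $N-1$ terms and $0\le w_j\le a\mu$. With $O(\log^2N)$ queries, the server can deterministically find a point $z$, the value $e(z)$, and an affine function $h\le e$ such that
\[
e(z)+b(z)\le C_0\min(h+b),\qquad C_0=5000 .
\]
\end{lemma}

\begin{proof}
\emph{Two geometric facts.} For $c\in\R^d$ and $r\ge0$, put
\[
\mathcal E(c,r)=r^2\Big(\mu+\sum_jw_j\,\rho(\|c-x_j\|+r)\Big).
\]
This is continuous and increases in $r$ from $0$ to $\infty$, because $r^2\rho(r_0+r)=\varphi'(r_0+r)\,r^2/(r_0+r)$. Also, $\mathcal E(c,tr)\le t^2\mathcal E(c,r)$ for $t\ge1$. From \eqref{eq:second} and $b(c-k)\ge0$ we get the first fact,
\begin{equation}\label{eq:ball}
b(c+k)\le2b(c)+2\mathcal E(c,\|k\|).
\end{equation}
Fix $\delta>0$ and let $\mathcal C=\{b\le\delta\}$. The second fact is:
\begin{quote}
$(\ast)$ If $c,y,y'\in\mathcal C$, both $y$ and $y'$ are at distance at least $r>0$ from $c$, and the angle between $y-c$ and $y'-c$ lies in $[30^\circ,150^\circ]$, then $\mathcal E(c,r)\le256\delta$.
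\end{quote}
To see this, shorten both legs to length $r$. The resulting triangle lies in $\mathcal C$. It has area at least $r^2/4$ and perimeter at most $4r$, so it contains a disc of radius $r/8$, with center $o$, say. The trace of $\nabla^2\Phi(v)$ on any two-dimensional plane is at least $\rho(\|v\|)$. Hence the planar Laplacian of $b$ on the triangle is at least $\mathcal E(c,r)/r^2$, and $b-\mathcal E(c,r)\|\cdot-\,o\|^2/(4r^2)$ is subharmonic there. By the maximum principle, $b\ge b(o)+\mathcal E(c,r)/256$ at some boundary point of the disc. Since $b(o)\ge0$, this proves $(\ast)$.

\emph{A test at level $\delta$.} We show that $O(\log N)$ queries produce either a point with $e+b\le2404\delta$, or an affine $h\le e$ with $h+b\ge\delta$ everywhere.

Let $r(c)$ solve $\mathcal E(c,r)=600\delta$. To \emph{probe} a point $c\in\mathcal C$, use one query to minimize $e+\delta\|\cdot-\,c\|^2/r(c)^2$, and call the minimizer $z$. If the minimum is at most $2\delta$, then $e(z)\le2\delta$ and $\|z-c\|\le\sqrt2\,r(c)$. By \eqref{eq:ball}, $e(z)+b(z)\le2404\delta$, and the test ends. Otherwise, record the affine minorant
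\[
h_c(y)=e(z)+\frac{2\delta}{r(c)^2}\langle c-z,y-z\rangle\le e(y).
\]
The function $h_c+\delta\|\cdot-\,c\|^2/r(c)^2$ is minimized at $z$, with value greater than $2\delta$. So $h_c>\delta$ on the closed ball of radius $r(c)$ about $c$.

Let $Q$ be the compact convex set of points in $\mathcal C$ at which all recorded minorants are at most $\delta$. Suppose $Q$ is empty. Then the maximum of $b$ and these minorants has minimum value greater than $\delta$. Its optimality condition gives nonnegative weights summing to one with $\alpha_0b+\sum_c\alpha_ch_c\ge\delta$ everywhere. Since $b,e\ge0$, the function $h=\sum_c\alpha_ch_c$ satisfies $h+b\ge\delta$ and $h\le e$. It therefore suffices to make $Q$ empty.

If $\mathcal C\ne\emptyset$, first probe any $p\in\mathcal C$. If $Q$ is still nonempty, take $p'\in Q$ and set $\zeta=(p'-p)/\|p'-p\|$. For every $y\in Q$, the angle between $y-p$ and $\zeta$ is less than $30^\circ$. Otherwise the segment $[p',y]\subset Q$, which avoids the ball about $p$, would contain a point at an angle of exactly $30^\circ$, contradicting $(\ast)$ with $r=r(p)$.

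From now on, probe the midpoint $c$ of a minimizer and a maximizer of $\langle\zeta,\cdot\rangle$ on the current $Q$. We claim that the new $Q$ misses the slab $|\langle\zeta,y-c\rangle|\le r(c)/2$. A surviving point $y$ of the slab would have $\|y-c\|>r(c)$, so $y-c$ would make an angle in $[60^\circ,120^\circ]$ with $\zeta$. The angle between $y-c$ and $p-c$ would then lie in $[30^\circ,150^\circ]$. Put $r=\min\{r(c),\|c-p\|\}$. If $r=r(c)$, then $\mathcal E(c,r)=600\delta$. Otherwise $r=\|c-p\|>r(p)$ and $\|c-x_j\|+r\le2(\|p-x_j\|+r)$, so $\mathcal E(c,r)\ge\mathcal E(p,r)/2\ge300\delta$. Both cases contradict $(\ast)$, which proves the claim.

By convexity, the new $Q$ lies on one side of the slab. Each probe thus at least halves the width of $Q$ along $\zeta$, and empties $Q$ once that width is at most $r(c)$. Strong convexity of $b$ bounds the initial width by $2\sqrt{\delta/\mu}$, while $r(c)^2\ge600\delta/(N\mu)$. Hence $O(\log N)$ probes suffice.

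\emph{Choice of the level.} Let $p_0$ minimize $b$, and let $\bar b=b(p_0)+N\mu\|\cdot-\,p_0\|^2$. Since $2\mu I\preceq\nabla^2b\preceq2N\mu I$, we have $b\le\bar b\le Nb$. One query gives $\delta_0=\min(e+\bar b)$ and a point with $e+b\le\delta_0$. Moreover, $\min(e+b)\ge\delta_0/N$. If $\delta_0=0$, return this point and $h=0$.

Otherwise, run the test with $\delta=\delta_0/2,\delta_0/4,\ldots$ until it first returns an affine function $h$. This happens at the latest when $2404\delta<\delta_0/N$, that is, within $O(\log N)$ tests. The last point found has $e+b\le4808\delta\le C_0\min(h+b)$.
\end{proof}

\subsection{Randomized dual ascent}

Let $H(z)=\sum_if_i(z_i)+\sum_{i<j}w_{ij}\Phi(z_i-z_j)$. Given a center $\omega\in\R^{Nd}$, we minimize
\[
P(z)=H(z)+\frac\mu2\|z-\omega\|^2,
\]
whose optimal value we denote by $P^\star$. The server keeps affine functions $\ell_i\le f_i$ and $t_{ij}\le\Phi$, with $t_{ji}(v)=t_{ij}(-v)$. They define a quadratic minorant of $P$,
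\begin{equation}\label{eq:model}
M(z)=\sum_i\ell_i(z_i)+\sum_{i<j}w_{ij}t_{ij}(z_i-z_j)+\frac\mu2\|z-\omega\|^2=D+\frac\mu2\|z-x\|^2,
\end{equation}
where $x$ is the minimizer of $M$ and $D\le P^\star$ is its minimum. Introduce the nonnegative functions
\[
e_i=f_i-\ell_i,\qquad g_{ij}=\Phi-t_{ij},\qquad b_i(y)=\sum_jw_{ij}\,g_{ij}(y-x_j)+\mu\|y-x_i\|^2 .
\]
A query to $e_i$ is a query to $f_i$ with a shifted center, so Lemma~\ref{lem:local} applies to the pair $(e_i,b_i)$.

To \emph{initialize}, query each user with $(\omega_i,\mu)$ and call the answer $y_i$. Set $\ell_i=f_i(y_i)+\mu\langle\omega_i-y_i,\cdot-y_i\rangle$, and let $t_{ij}$ be the tangent of $\Phi$ at $y_i-y_j$.

To \emph{update at user $i$}, obtain $h$ from Lemma~\ref{lem:local}, and let $p$ minimize $h+b_i$. For $j\ne i$, let $\tau_j$ be the tangent of $g_{ij}$ at $p-x_j$, with gradient $\sigma_j$. Then set
\begin{equation}\label{eq:update}
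\ell_i\leftarrow\ell_i+\frac h2,\qquad t_{ij}\leftarrow t_{ij}+\frac{\tau_j}2+\frac a8\|\sigma_j\|^2\quad(j\ne i),
\end{equation}
and change $t_{ji}$ accordingly.

\begin{lemma}\label{lem:inner}
Let $\eta>0$. Initialize, and perform $S=\lceil2C_0N\log(2+C_0N^4\nu a/\eta)\rceil$ updates at independent uniformly chosen users. Then, for each $i$, let $z_i$ be the point given by Lemma~\ref{lem:local} for $(e_i,b_i)$. The final model satisfies $M\le P$, and $\E[P(z)-D]\le\eta$.
\end{lemma}

\begin{proof}
Fix the current model. For each $i$, let $z_i$ and $h_i$ be what Lemma~\ref{lem:local} would return, and put $\theta_i=\min(h_i+b_i)$.

\emph{The gap splits over the users.} Apply \eqref{eq:negtype} with $A=W+\nu I$, and use $\Phi(v)-\Phi(0)\le\|v\|^2/(2a)$ for the diagonal terms. This gives
\[
\sum_{i,j}w_{ij}\big[\Phi(z_i-z_j)+\Phi(x_i-x_j)-2\Phi(z_i-x_j)\big]\le\mu\|z-x\|^2 .
\]
With $t_{ij}$ in place of $\Phi$, the left side equals $\sum_{i,j}w_{ij}[t_{ij}(x_i-z_j)-t_{ij}(z_i-x_j)]$. This is zero, as one sees by exchanging $i$ and $j$. So the inequality also holds with $g_{ij}$ in place of $\Phi$. Dropping the terms $g_{ij}(x_i-x_j)\ge0$ yields
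\[
\sum_{i<j}w_{ij}\,g_{ij}(z_i-z_j)\le\sum_{i,j}w_{ij}\,g_{ij}(z_i-x_j)+\frac\mu2\|z-x\|^2 .
\]
Adding $M(z)-D+\sum_ie_i(z_i)$ to both sides, we obtain
\begin{equation}\label{eq:split}
P^\star-D\le P(z)-D\le\sum_i\big[e_i(z_i)+b_i(z_i)\big]\le C_0\sum_i\theta_i .
\end{equation}

\emph{The update preserves the minorants.} We have $h_i/2\le e_i/2\le e_i$. Next, $g=g_{ij}$ is convex and nonnegative with $(1/a)$-Lipschitz gradient, so
\[
g(v)\ge\tau_j(v)+\frac a2\|\nabla g(v)-\sigma_j\|^2\qquad\text{and}\qquad g(v)\ge\frac a2\|\nabla g(v)\|^2 .
\]
Averaging the two inequalities gives $g\ge\tau_j/2+a\|\sigma_j\|^2/8$, as required.

\emph{An update at $i$ raises $D$ by at least $\theta_i/2$.} Let $M'$ be the new model. For any $y\in\R^{Nd}$, with $k_j=y_j-x_j$,
\begin{align*}
M'(y)-D={}&\frac12\Big[h_i(y_i)+\sum_{j\ne i}w_{ij}\tau_j(y_i-x_j)+\mu\|y_i-x_i\|^2\Big]\\
&+\sum_{j\ne i}\Big[\frac\mu2\|k_j\|^2-\frac{w_{ij}}2\langle\sigma_j,k_j\rangle+\frac{aw_{ij}}8\|\sigma_j\|^2\Big].
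\end{align*}
The first bracket is convex in $y_i$. At $y_i=p$ it has the same value and gradient as $h_i+b_i$, so it is everywhere at least $\theta_i$. Since $\mu\ge w_{ij}/a$, each remaining bracket is at least $\frac{w_{ij}}{2a}\|k_j-a\sigma_j/2\|^2\ge0$.

By \eqref{eq:split}, a random update therefore multiplies $P^\star-D$ by at most $1-1/(2C_0N)$ in conditional expectation. At initialization, $M(y)=P(y)$ at the vector $y$ of answers, and each block of $\nabla M(y)$ has norm at most $N\nu$. Hence the initial gap is at most $\|\nabla M(y)\|^2/(2\mu)\le N^3\nu a/2$. Finally, no update can raise $D$ above $P^\star$, so $\theta_i\le2(P^\star-D)$. Using \eqref{eq:split} for the final model,
\[
\E[P(z)-D]\le2C_0N\,\E[P^\star-D]\le C_0N^4\nu a\,e^{-S/(2C_0N)}\le\eta .\qedhere
\]
\end{proof}

\subsection{Acceleration}

Algorithm~\ref{alg:main} places this procedure inside an accelerated proximal point loop.

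\begin{algorithm}[ht]
\caption{Accelerated dual ascent for personalized FL}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$, $a$, $\eps$, $T$. Set $z^0=v^0=x^0$, $\alpha_1=1$, $\eta=N\eps/T$, and $S$ as in Lemma~\ref{lem:inner}.
\FOR{$t=1,\ldots,T$}
\STATE (S1) The server sets $\omega=(1-\alpha_t)z^{t-1}+\alpha_tv^{t-1}$;
\STATE (S2) The server queries every user once and initializes the model \eqref{eq:model};
\STATE (S3) The server repeats $S$ times: draw a user uniformly at random and perform the update \eqref{eq:update};
\STATE (S4) For each user $i$, the server obtains the point $z_i^t$ from Lemma~\ref{lem:local};
\STATE (S5) With $x$ the minimizer of the final model, the server sets $v^t=v^{t-1}+(x-\omega)/\alpha_t$;
\STATE (S6) The server takes $\alpha_{t+1}\in(0,1)$ such that $(1-\alpha_{t+1})/\alpha_{t+1}^2=1/\alpha_t^2$;
\ENDFOR
\STATE \textbf{Output:} $\widehat x=z^T$.
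\end{algorithmic}
\end{algorithm}

We can now complete the proof of Theorem~\ref{thm:graph}.

\begin{proof}
The number of queries follows from Lemmas~\ref{lem:local} and~\ref{lem:inner}. The values $f_i(z_i^T)$ are obtained in (S4), so $F(\widehat x)$ is known.

In iteration $t$, let $\xi_t=P(z^t)-D\ge0$, so that $\E\xi_t\le\eta$. Since $H(z^t)\le D+\xi_t$ and $M\le P$, for every $y$ we have
\[
H(z^t)\le H(y)+\frac\mu2\big(\|y-\omega\|^2-\|y-x\|^2\big)+\xi_t .
\]
We may assume $F(u)<\infty$. Take $y=(1-\alpha_t)z^{t-1}+\alpha_tu$. Then $y-\omega=\alpha_t(u-v^{t-1})$ and $y-x=\alpha_t(u-v^t)$. With $\Delta_t=H(z^t)-H(u)$, convexity of $H$ and (S6) give
\[
\frac{\Delta_t}{\alpha_t^2}\le\frac{\Delta_{t-1}}{\alpha_{t-1}^2}+\frac\mu2\big(\|u-v^{t-1}\|^2-\|u-v^t\|^2\big)+\frac{\xi_t}{\alpha_t^2},
\]
where the first term on the right is absent for $t=1$. By (S6), $1/\alpha_{t+1}\ge1/\alpha_t+1/2$, so $\alpha_t$ decreases and $\alpha_T\le2/T$. Summing over $t$,
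\[
\E H(z^T)\le H(u)+\frac{2\mu\|u-x^0\|^2}{T^2}+T\eta .
\]
Dividing by $N$ and applying \eqref{eq:bias} on both sides gives \eqref{eq:main}.
\end{proof}

\section{Generalization to non-participating users}\label{sec:sample}

In a large federation, most users may never be contacted. We now allow one final broadcast, after which each user computes its own model and sends nothing back.

Consider \eqref{eq:son} and an integer $m\ge2$. Set $a=B/\sqrt m$, $\gamma=\Lambda(m+1)/m^2$ and $\mu=\gamma/a$, and write $\bar f_i=f_i+\frac\mu2\|\cdot\|^2$. The server draws users $I_1,\ldots,I_m$ independently and uniformly. It applies Lemma~\ref{lem:inner}, with $\nu=\gamma$, $\omega=0$ and $\eta=\mu ma^2/2$, to
\begin{equation}\label{eq:sampled}
\sum_{j=1}^m\bar f_{I_j}(y_j)+\gamma\sum_{j<k}\Phi(y_j-y_k),
\end{equation}
and broadcasts the resulting points $y_1,\ldots,y_m$. Every user $i\in[N]$ then computes
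\begin{equation}\label{eq:rule}
\widehat x_i=\argmin_{z\in\R^d}\ \bar f_i(z)+\frac\Lambda m\sum_{j=1}^m\Phi(z-y_j).
\end{equation}

\begin{theorem}\label{thm:sample}
Suppose \eqref{eq:son} has a solution with $\|x^\star\|^2\le NB^2$. The procedure above makes $O(m\log^3m)$ queries, and
\[
\E F(\widehat x)-F^\star\le\frac{7\Lambda B}{\sqrt m}.
\]
\end{theorem}

\begin{remark}
For $x^0=0$, Theorems~\ref{thm:clusters} and~\ref{thm:sample} together bound the number of uploads by
$\tO\big(\min\{\Lambda^2B^2/\eps^2,\ N+\sqrt N\Lambda B/\eps\}\big)$ when $\eps\le\Lambda B$.
With $G$ in place of $\Lambda$, this is the randomized complexity of the global problem \eqref{eq:global} in both of its regimes \cite[Table 1]{woodworth}.
\end{remark}

The proof combines \eqref{eq:negtype} with a leave-one-out stability argument in the manner of \cite{bousquet}.

\begin{proof}
The number of queries follows from Lemmas~\ref{lem:local} and~\ref{lem:inner}. Let $y^\circ$ minimize \eqref{eq:sampled}. By strong convexity, $\E\|y-y^\circ\|^2\le2\eta/\mu=ma^2$.

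Draw one more independent user $I_0$, and let $(y_0^+,\ldots,y_m^+)$ minimize \eqref{eq:sampled} with the index $0$ included. Then $(y_1^+,\ldots,y_m^+)$ minimizes the sum of \eqref{eq:sampled} and a $\gamma\sqrt m$-Lipschitz convex function. It therefore lies within $\gamma\sqrt m/\mu=a\sqrt m$ of $y^\circ$. Hence
\begin{equation}\label{eq:stable}
\E\,\frac1m\sum_{j=1}^m\|y_j-y_j^+\|\le2a .
\end{equation}

Apply \eqref{eq:negtype} with the all-ones matrix of size $Nm$, listing each $\widehat x_i$ $m$ times and each $y_j$ $N$ times. Together with \eqref{eq:bias}, this gives
\[
F(\widehat x)\le\frac1N\sum_{i=1}^N\Big[\bar f_i(\widehat x_i)+\frac\Lambda m\sum_{j=1}^m\Phi(\widehat x_i-y_j)\Big]-\frac{\Lambda}{2m^2}\sum_{j\ne k}\Phi(y_j-y_k).
\]
The average over $i$ is an expectation over $I_0$. By \eqref{eq:rule}, replacing $\widehat x_{I_0}$ with $y_0^+$ cannot decrease the bracket. By \eqref{eq:stable}, replacing each $y_j$ with $y_j^+$ then changes the expectation of the right side by at most $4\Lambda a$. The pairs $(I_j,y_j^+)$, $0\le j\le m$, are exchangeable, so
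\[
\E F(\widehat x)\le\E\bar f_{I_0}(y_0^+)+\frac\Lambda2\Big(1+\frac1m\Big)\E\Phi(y_0^+-y_1^+)+4\Lambda a .
\]
By the choice of $\gamma$, the first two terms equal the expected optimal value of the enlarged problem, divided by $m+1$. Evaluate that problem at the points $x^\star_{I_j}$, and use \eqref{eq:bias} and $\E\|x^\star_{I_0}-x^\star_{I_1}\|\le2B$. The two terms are then at most
\[
F^\star+\frac{\mu B^2}2+\frac{\Lambda B}m+\Lambda a .
\]
Each of the last three summands is at most $\Lambda a=\Lambda B/\sqrt m$, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that personalized FL via convex clustering can be solved with the same number of queries, up to logarithmic factors, as standard FL with $\Lambda$-Lipschitz costs. The cost decreases further when the solution has several separated clusters, and the resulting worst-case rate is optimal even among algorithms that know the clusters. The number of users who must take part in training depends on neither the size of the federation nor the dimension. Two questions remain open. One is the optimal rate for costs with a fixed smoothness constant as $\eps\to0$. The other is whether, for general graphs, the least eigenvalue in Theorem~\ref{thm:graph} can be replaced by the largest edge weight.

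\appendices
\section{Practical considerations}

\begin{remark}
The users in Algorithm~\ref{alg:main} keep no state between queries. The server stores one affine function per user and per edge. Its own computations are scalar root findings and explicit convex problems in the model of a single user. We have assumed that these, and the users' proximal steps, are solved exactly. The constants have not been optimized, and we report no experiments.
\end{remark}

\begin{remark}
The quantity minimized here is the total number of messages. The updates in (S3) are sequential, so our results do not reduce the number of synchronous rounds in a system where all users can be reached in parallel at no extra cost.
\end{remark}

\begin{remark}
If every $f_i$ is $\mu_0$-strongly convex, the algorithm can be restarted. Suppose $\E F(x^0)-F^\star\le2\eps$, so that $\E\|x^0-x^\star\|^2\le4N\eps/\mu_0$. The proof of Theorem~\ref{thm:clusters} with $K=1$ and $T=\lceil12\Lambda/\sqrt{N\mu_0\eps}\,\rceil$ then gives expected error at most $\eps$. Successive halving from an initial error $\eps_0$ takes $\tO\big(N\log(\eps_0/\eps)+\sqrt N\Lambda/\sqrt{\mu_0\eps}\big)$ queries.
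\end{remark}

\end{document}
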